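# The Sample Complexity of Avoiding Dominated Actions in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many payoff queries are needed to put probability exactly zero on bad actions in an $n$-player game. Wang, Kong, Bai and Jin conjectured that iterated best response is minimax optimal for finding a rationalizable profile. For binary actions and a fixed margin, this would mean about $n^2$ queries. We disprove the conjecture with an algorithm that uses $\tilde O(n^{13/7})$ queries, and we raise the lower bound from $\Omega(n)$ to $\tilde\Omega(n^{5/3})$. The new lower bound also improves the linear bound of Goldberg and Roth for well-supported correlated equilibria. When a query reveals the payoff of only one player, we determine both complexities up to logarithmic factors. The conjectured rate is then correct for every elimination length up to $n$. With a fixed number of actions, an $\varepsilon$-well-supported correlated equilibrium takes $\tilde\Theta(n^2/\varepsilon^2)$ noisy queries.

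## 1 Introduction

Learning in games aims to find stable behavior from observed payoffs. No-regret algorithms find approximate correlated equilibria quickly [5, 8], but their guarantee is an average over recommendations. A rarely recommended action may therefore be very bad. It can also justify a more frequent action of a second player, which justifies a still more frequent action of a third. As a result, an approximate equilibrium can be supported entirely on iteratively dominated actions unless its error is exponentially small [15].

Two stronger goals rule this out. A *rationalizable* profile uses only actions that survive iterated elimination of dominated actions [4, 10]. A *well-supported* correlated equilibrium makes every recommendation of positive probability a near-best response.

Wang et al. [14] find a rationalizable profile with $\tilde O(Lnm/\Delta^2)$ samples. Here $m$ is the number of actions, $\Delta$ the dominance margin and $L$ the number of elimination rounds. They prove a lower bound of $\Omega(nm/\Delta^2)$ and conjecture that the minimax rate is $\Theta(Lnm/\Delta^2)$. For well-supported correlated equilibria, Goldberg and Roth [7] prove a linear lower bound, and a polynomial upper bound for concisely represented games.

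The algorithm of [14] examines one player per query, although each query reports the payoffs of all players. There is a reason for this: when one player explores, the dominance that another player is trying to detect can disappear. Their conjecture thus asks whether the rest of the feedback can be used at all in the worst case.

In this paper, we show that it can, and that the gain is limited. We first give a subquadratic algorithm for binary-action games, which refutes the conjecture. It identifies the players whose exploration disturbs others and sets them aside. We then prove that every algorithm needs $\tilde\Omega(n^{5/3})$ queries. Finally, we consider queries that report a single payoff, and obtain tight bounds for both goals.

## 2 Notation and preliminaries

**Games and queries.** A game has $n$ players, each with $m\ge2$ actions, and payoffs $u_i:[m]^n\to[0,1]$.

A *profile query* names a pure profile $x$ and returns a random vector in $[0,1]^n$ with mean $(u_i(x))_i$. The vector is drawn afresh from a law that depends only on $x$. This is the model of [14], and its noiseless, or *exact*, version is the model of [7, 9].

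A *single query* names a profile and a player, and returns only that player's coordinate. Unless stated otherwise, an algorithm must succeed with probability at least $2/3$.

**Solution concepts.**

**Definition 1** ([14]). Let $E_0=\emptyset$. An action $a$ of player $i$ belongs to $E_l$ if some mixed action of $i$ earns at least $\Delta$ more than $a$ against every opponent profile that avoids $E_{l-1}$. The *elimination length* is the least $L$ with $E_{L+1}=E_L$. A profile is *$\Delta$-rationalizable* if it avoids $E_L$.

**Definition 2** ([7]). A distribution $\nu$ on profiles is an *$\varepsilon$-well-supported correlated equilibrium* ($\varepsilon$-WSCE) if
$$\mathbb E_{x\sim\nu}\big[u_i(b,x_{-i})-u_i(x)\mid x_i=a\big]\le\varepsilon$$
for all $i,a,b$ with $\nu(x_i=a)>0$.

**Proposition 1.** *If $\varepsilon<\Delta$, every profile in the support of an $\varepsilon$-WSCE is $\Delta$-rationalizable.*

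Indeed, suppose the support avoids $E_{l-1}$. If an action of $E_l$ were recommended, a mixed deviation would gain at least $\Delta$ conditionally on that recommendation, and so would some pure deviation. Hence the support avoids $E_l$.

## 3 The cost of avoiding dominated actions

### 3.1 Profile queries

Our first result is the subquadratic upper bound. Its proof is in Appendix B.

**Theorem 1.** *Fix $\Delta\in(0,1]$. In every binary-action game, a $\Delta$-rationalizable profile can be found with $O_\Delta(n^{13/7}\log^2n)$ noisy profile queries.*

Appendix D exhibits binary-action games with a fixed margin and $L=n$. For this class the conjecture of [14] predicts $\Theta(n^2)$ queries, so it is false. The next theorem, proved in Appendix C, shows that their linear lower bound is not tight either.

**Theorem 2.** *For every $\Delta\le1/2$, finding a $\Delta$-rationalizable profile of a binary-action game requires $\Omega(n^{5/3}/\log^{1/3}n)$ profile queries. This holds even for exact queries and payoffs in $\{0,\frac12,1\}$.*

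By Proposition 1, the same bound holds for finding an $\varepsilon$-WSCE with any $\varepsilon<1/2$.

### 3.2 Single queries

The algorithm of [14] uses only single queries. Among such algorithms it is optimal up to logarithmic factors when $L\le n$, as we prove in Appendix D.

**Theorem 3.** *Let $1\le L\le n$ and $\Delta\le1/4$. In games of elimination length $L$, finding a $\Delta$-rationalizable profile requires $\Omega(Lnm/\Delta^2)$ noisy single queries. For $\Delta=1$, it requires $\Omega(Lnm)$ exact single queries.*

A WSCE is a much stronger object than a rationalizable profile. Nevertheless, it can be found with the same dependence on the number of players and the accuracy. The proof is in Appendix E.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$. In every game, an $\varepsilon$-WSCE can be found with probability at least $1-\delta$ using*
$$O\Big(\frac{n^2m^3}{\varepsilon^2}\log\frac2\varepsilon\,\log\frac{nm}{\varepsilon\delta}\Big)$$
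*noisy single queries. The output is a mixture of polynomially many product distributions.*

Combine this with Proposition 1 and Theorem 3, taking $L=n$ and either $\Delta=2\varepsilon$ or $\Delta=1$.

**Corollary 1.** *Fix $m$. For $\varepsilon\le1/8$, the noisy single-query complexity of $\varepsilon$-WSCE is $\tilde\Theta(n^2/\varepsilon^2)$. For each fixed $\varepsilon\in(0,1)$, the exact single-query complexity lies between $\Omega(n^2)$ and $O(n^2\log n)$.*

The table collects the results for binary actions and a small fixed accuracy.

| Goal | Query | Bounds from [7, 14] | This paper |
|---|---|---|---|
| Rationalizable profile | profile | $\Omega(n)$, $\tilde O(n^2)$ | $\tilde\Omega(n^{5/3})$, $\tilde O(n^{13/7})$ |
| Rationalizable profile | single | $\Omega(n)$, $\tilde O(n^2)$ | $\tilde\Theta(n^2)$ |
| WSCE | profile | $\Omega(n)$ | $\tilde\Omega(n^{5/3})$, $\tilde O(n^2)$ |
| WSCE | single | $\Omega(n)$ | $\tilde\Theta(n^2)$ |

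## 4 Algorithms

### 4.1 Best response with audits

To test many players with one query, we flip a random set of them. The test is misleading when those flips reverse some player's preference. In that case we isolate a *core* of players responsible for the reversal and exclude them from the random flips. A potential argument shows that core players seldom need to move, so an occasional full scan takes care of them.

Let the actions be $0,1$, and let $x\oplus R$ be $x$ with the players in $R$ flipped. Write
$$\gamma_j(x,R)=u_j\big(1-x_j,(x\oplus R)_{-j}\big)-u_j\big(x_j,(x\oplus R)_{-j}\big).$$
For a set $P$, let $P(r)$ be the random subset that contains each element independently with probability $r$. Set
$$w=n^{1/7},\quad p=\frac wn,\quad g=\Big\lceil\frac nw\Big\rceil,\quad c=\frac\Delta{28},\quad b=\Big\lfloor\frac{cn}{4w^2}\Big\rfloor,\quad\theta=\frac{w^2}n.$$
We assume that $n$ is large in terms of $\Delta$, since [14] covers the other cases. Constants may depend on $\Delta$. Every estimate below uses enough samples to have failure probability at most $n^{-10}$, by Chernoff and Hoeffding bounds.

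**Tests.** $\mathrm{Test}(j,x,R)$ estimates $\gamma_j(x,R)$ with error less than $\Delta/4$, using $O(\log n)$ queries. It *passes* if the estimate exceeds $-3\Delta/4$. An accurate test passes when $\gamma_j\ge-\Delta/2$ and does not pass when $\gamma_j\le-\Delta$.

**Sweeps.** For $r\le1/2$, $\mathrm{Sweep}(x,P,r)$ queries $O(r^{-1}\log n)$ independent profiles $x\oplus P(r)$. For each $j\in P$, it subtracts $j$'s average payoff when not flipped from its average payoff when flipped. This estimates $\mathbb E\gamma_j(x,P(r))$ within $\Delta/4$. The sweep returns the players whose estimate is positive.

**Audits.** An audit is a tuple $(y,J,S,Z)$. It consists of a profile $y$, a set $J$ of suspects, a set $S$ of absorbed players, and a core $Z$ disjoint from $S$. Let $\phi(R)$ be the probability that $\mathrm{Test}(j,y,R)$ passes for a uniform $j\in J$. The *influence* of $l\in Z$ is
$$I_l=\mathbb E\,\phi\big(S\cup Z(p)\cup\{l\}\big)-\mathbb E\,\phi\big(S\cup(Z(p)\setminus\{l\})\big).$$
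As in a sweep, $O(w^2p^{-1}\log n)$ tests estimate all influences within $c/(8w)$. Call $l$ *weak* if its estimate is below $c/(4w)$.

To *trim* an audit, repeat the following steps.

- If $|Z|<c/p$, close the audit and stop.
- Otherwise estimate the influences. If at least $b$ players are weak, delete exactly $b$ of them from $Z$. If fewer are weak, call them the *fringe* and stop.

A closed audit is discarded. If it was opened in the current phase of Algorithm 1, we first run $\mathrm{Test}(j,y,S)$ for all $j\in J$ and add those who pass to the set $U$.

> **Algorithm 1: Best response with audits**
>
> Start from any $x$, with no audits. Run $T=\lceil6n/c\rceil$ rounds, in phases of $g$ rounds. Set $U=\emptyset$ at the start of each phase. In each round:
>
> 1. Let $P$ be the players in neither $U$ nor a core. Mark the output of $\mathrm{Sweep}(x,U,\Delta/(8g))$. Let $J=\mathrm{Sweep}(x,P,p)$.
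> 2. With probability $1/w$ the round is a *scan*, and we run $\mathrm{Test}(j,x,\emptyset)$ for every player. Otherwise we run it for all fringe players, and also for all of $J$ if $|J|\le g$. Mark those who pass.
> 3. For each audit whose core contains a marked player outside its fringe, *absorb* one such player by moving it from $Z$ to $S$. Then trim that audit.
> 4. If $|J|>g$, open the *group audit* $(x,J,\emptyset,P)$. Otherwise let $Y$ be the marked players in $P\setminus J$. If $|Y|\le1/\theta$, select at most one $j\in Y$, each with probability $\theta$, and open the *individual audit* $(x\oplus\{j\},\{j\},\emptyset,P)$. Trim any new audit.
> 5. Flip the players marked in this round and add them to $U$.
>
> **Output:** $x$.

### 4.2 Weighted regret minimization with pruning

For Theorem 4, we control each action's regret relative to that action's own mass. We let the masses grow until there is a large gap between light and heavy actions, and then delete the light ones. Set
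$$D=nm,\qquad\eta=\varepsilon/7,\qquad H=2D^2\ln(1+1/\eta),$$
$$\lambda=\frac1\eta\ln\frac{2nm^2+2m(H+1)}\delta,\qquad\kappa=\frac\eta{4\lambda}.$$

> **Algorithm 2: Weighted regret minimization with pruning**
>
> Start with $M_i(a)=1$, $G_i(a,b)=0$ and the zero measure $\nu$. Repeat $\lceil H/\kappa\rceil$ times:
>
> 1. Put $R_i(a,b)=G_i(a,b)/M_i(a)$. Let $\rho_i$ be the stationary law of the continuous-time chain on $[m]$ with rates $e^{\lambda R_i(a,b)}$.
> 2. Put $Z_i=\sum_aM_i(a)\rho_i(a)$ and $q_i(a)=M_i(a)\rho_i(a)/Z_i$. Put $\alpha=\kappa/\sum_jZ_j^{-1}$ and $p_i=\alpha/(\kappa Z_i)$.
> 3. Draw $I\sim p$ and $x\sim\bigotimes_iq_i$ independently. For each $b$, query player $I$ at $(b,x_{-I})$ and call the answer $v_b$.
> 4. Add $\alpha q_I(a)(v_b-v_a)/p_I$ to each $G_I(a,b)$. Add $\alpha q_i(a)$ to each $M_i(a)$, and add $\alpha\bigotimes_iq_i$ to $\nu$.
>
> Sort the $D$ masses $\nu(x_i=a)$ as $\mu_1\le\dots\le\mu_D$. Find $j\in\{0,\dots,D-1\}$ with $1+\mu_1+\dots+\mu_j\le\eta\mu_{j+1}$.
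>
> **Output:** $\nu$, restricted to the profiles that avoid the $j$ lightest actions, and normalized.

## 5 Conclusion

We have disproved the conjectured optimality of iterated best response under profile queries, and proved it under single queries for $L\le n$. We have also determined, up to logarithms, how the noisy single-query complexity of WSCE depends on $n$ and $\varepsilon$.

We have not determined the exact exponents for profile queries. They lie in $[5/3,13/7]$ for rationalizability and in $[5/3,2]$ for WSCE. The optimal dependence on $m$ for WSCE also remains open.

## References

[1] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.

[2] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[3] J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 2015.

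[4] B. D. Bernheim. Rationalizable strategic behavior. *Econometrica*, 1984.

[5] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

[6] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 2007.

[7] P. W. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ACM Transactions on Economics and Computation*, 2016.

[8] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

[9] S. Hart and N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 2018.

[10] D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 1984.

[11] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

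[12] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.

[13] G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 2005.

[14] Y. Wang, D. Kong, Y. Bai and C. Jin. Learning rationalizable equilibria in multiplayer games. *ICLR*, 2023. arXiv:2210.11402.

[15] J. Wu, H. Xu and F. Yao. Multi-agent learning for iterative dominance elimination: formal barriers and new algorithms. *COLT*, 2022.

# Appendix

## A Related Work

**Query complexity of equilibria.** For binary actions and fixed accuracy, ordinary approximate correlated equilibria take logarithmically many profile queries [7]. Peng and Rubinstein [11] obtain nearly linear dependence on the number of actions at fixed accuracy. Exact correlated equilibria [9] and well-supported Nash equilibria [1] have exponential cost. The two goals studied here lie between these extremes.

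**Learning rationalizable actions.** Wu et al. [15] gave the first polynomial sample bound, by giving more weight to recent rounds. Wang et al. [14] improved it and learned rationalizable equilibria by clipping small probabilities. Their equilibria control regret on average and need not be well-supported.

**Techniques.** Algorithm 2 uses the growing weights and clipping of these two papers. Its stationary distribution and exponential potential are standard tools for internal regret [5, 8, 13], and its variable step size resembles that of [6]. The absorbed set and the core of an audit are related to the fingerprint and the complement of a container [3, 12]. The lower bounds use chains of iterated dominance, a standard source of hardness in this area [7, 15]. Hiding later blocks until earlier ones are found is familiar from adaptivity lower bounds such as [2].

## B Proof for the Subquadratic Algorithm

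We prove Theorem 1. Call it an *error* if either of the following happens:

- A sweep, an influence estimate, or a test in step 2 or at a closing misses its stated accuracy.
- The tests at the closing of a group audit produce fewer than $(\phi(S)-c)|J|$ passes.

At most one audit opens per round, so the algorithm forms $O(n^4)$ such estimates. A group audit has $|J|>g$. By Hoeffding's inequality and a union bound, an error occurs with probability $o(1)$. All statements and counts below refer to the run stopped at its first error.

List the eliminated actions in order of elimination. This gives distinct players $i_1,\dots,i_K$ and their surviving actions $z_1,\dots,z_K$. Call $i_l$ *correct* in a profile if it plays $z_l$. Whenever $i_1,\dots,i_{l-1}$ are correct, $z_l$ earns at least $\Delta$ more than the other action. A profile is rationalizable exactly when all $K$ players are correct.

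For the analysis, keep a counter $k$, initially $0$. While $k<K$, call $i_{k+1}$ *critical*. Increase $k$ by one after every round that ends with the critical player correct.

**Lemma 1 (Safety).** *In each round, $i_1,\dots,i_k$ are correct and are not marked. A correct critical player is not marked. An incorrect critical player is marked if it starts the round in $U$ or is tested in step 2.*

*Proof.* Let $k_0$ be the counter at the start of the phase. We argue by induction, with the added claim that $U$ avoids $i_1,\dots,i_{k_0}$.

Each of the first $k+1$ players has $\gamma_j(x,\emptyset)\le-\Delta$ if it is correct, and $\gamma_j(x,\emptyset)\ge\Delta$ if not. This proves the assertions about tests.

Since $k-k_0\le g$, the random set $U(\Delta/(8g))$ meets $\{i_1,\dots,i_k\}$ with probability at most $\Delta/8$. In the first sweep, the expected gain of each of the first $k+1$ players is therefore at most $-3\Delta/4$ if it is correct, and at least $3\Delta/4$ if not. This proves the assertions about $U$.

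It remains to check the additions to $U$ made at closings. Consider an audit opened when the counter was $k'\ge k_0$. The first $k'$ players are correct in $y$. They have not been marked since, so $S$ avoids them. Each of them has $\gamma_j(y,S)\le-\Delta$ and does not pass. ∎

**Lemma 2 (Audits).** *An audit makes at most $16w/c$ absorptions and uses $O(nw^3\log^2n)$ queries. If it closes, then $\phi(S)\ge2c$.*

*Proof.* Define
$$G(S,Z)=\mathbb E\,\phi(S\cup Z(p)),\qquad\Phi=G(S,Z)-c|Z|/n.$$

*Opening.* Every suspect $j$ has $\mathbb E\gamma_j(y,P(p))\ge-\Delta/4$. In a group audit this holds because the sweep returned $j$. In an individual audit it holds because the sweep did not return $j$, and $\gamma_j(y,\cdot)=-\gamma_j(x,\cdot)$. Since $\gamma_j\le1$,
$$\Pr[\gamma_j(y,P(p))\ge-\Delta/2]\ge\frac{\Delta/4}{1+\Delta/2}\ge\frac\Delta6.$$
Thus initially $G\ge\Delta/7=4c$ and $\Phi\ge3c$.

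*Deletion.* Remove the $b$ weak players one at a time. Each had influence at most $c/(2w)$ before the batch. The earlier removals change that influence by at most $2pb\le c/(2w)$, because $Z(p)$ meets the removed players with probability at most $pb$. Removing a player lowers $G$ by $p$ times its current influence, hence by at most $pc/w=c/n$. So $\Phi$ does not decrease.

*Absorption.* A core player $l$ outside the fringe has $I_l\ge c/(8w)$. Absorbing it raises $G$ by $(1-p)I_l\ge c/(16w)$, and raises $\Phi$ by at least as much. Since $\Phi\le1$, there are at most $16w/c$ absorptions.

Influences are therefore estimated at most $n/b+16w/c+1=O(w^2)$ times, at $O(nw\log^2n)$ queries each time. Closing costs $O(n\log n)$ more. Finally, $G\ge\Phi\ge3c$ throughout, so at a closing $\phi(S)\ge G-p|Z|\ge2c$. ∎

**Lemma 3 (Counting).** *At most $w/c$ audits are open at the start of a round. The expected total number of audits is $O(w^3)$. There are $O(w^3)$ rounds with $|Y|>1/\theta$.*

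*Proof.* A new core avoids all existing cores, and cores only shrink. Hence cores are disjoint. After trimming, each has size at least $c/p=cn/w$, which gives the first claim.

There are $O(w)$ phases, and a player enters $U$ at most once per phase. So there are $O(nw)$ entries in total. Every member of $Y$ enters $U$ during its round, and therefore $\sum|Y|=O(nw)$. Both the expected number of individual audits and the number of rounds with $|Y|>1/\theta$ are thus $O(\theta nw)=O(w^3)$.

Only $O(w^2)$ audits are open at the end of some phase. Consider a group audit that opens and closes in one phase. By Lemma 2, at least $cg$ of its suspects pass at the closing. They were outside $U$ at the start of the opening round. Each of them therefore enters $U$ in a round during which the audit exists.

At most $w/c+1$ audits exist during any one round. The number of these group audits is thus at most $O(nw)(w/c+1)/(cg)=O(w^3)$. ∎

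**Proof for Theorem 1.** By Lemma 1, a round with $k<K$ advances the counter unless it has one of the following types. The type is determined before the scan coin is tossed.

*(a) $|J|>g$.* The round opens a group audit. There are $O(w^3)$ such rounds.

*(b) The critical player is incorrect and lies in a core, outside its fringe.* With probability $1/w$ the round is a scan, which causes an absorption. Lemmas 2 and 3 allow $O(w^4)$ absorptions in expectation. The expected number of these rounds is therefore $O(w^5)$.

*(c) $|J|\le g$, and the critical player is incorrect and lies in $P\setminus J$.* With probability $1/w$ the round is a scan, and then the critical player belongs to $Y$. Unless $|Y|>1/\theta$, it is audited with probability $\theta$.

An individual audit of the critical player $j$ never closes. Indeed, the first $k+1$ players are correct in $y$, and $S$ always avoids the first $k$. Hence $\gamma_j(y,S)\le-\Delta$ and $\phi(S)\le n^{-10}<2c$. So at most $w/c+1$ such audits are ever opened. Allowing one round for an error, the expected number of rounds of type (c) is at most
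$$w\Big(1+O(w^3)+\frac{w/c+1}\theta\Big)=\frac nc+o(n).$$

If the run ends without an error and with $k<K$, at least $T-n\ge5n/c$ rounds have one of these types. By Markov's inequality this has probability at most $1/5+o(1)$.

Apart from audits, a round uses $O\big((g+1/p+bw+n/w)\log n\big)=O(n\log n/w)$ queries in expectation. By Lemmas 2 and 3, the expected total is
$$O\big(n^2w^{-1}\log n+nw^6\log^2n\big)=O(n^{13/7}\log^2n).$$
Abort the algorithm at ten times this bound. The failure probability is then at most $1/5+1/10+o(1)<1/3$. ∎

## C Proof for the Profile-Query Lower Bound

We prove Theorem 2. For large $n$, set
$$\rho=\lceil4\log_2n\rceil,\quad B=\lfloor(n/\rho^2)^{1/3}\rfloor,\quad w=B\rho,\quad h=\Big\lfloor\frac n{23B}\Big\rfloor,\quad K=Bh.$$

**The game.** Choose a uniformly random sequence of distinct players $i_1,\dots,i_K$, and call their set $F$. Cut the sequence into consecutive blocks $T_1,\dots,T_B$ of length $h$.

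Identify a profile with the set $X$ of players using action $1$. Its *depth* $d(X)$ is the largest $k$ with $i_1,\dots,i_k\in X$. Its *rank* is
$$r(X)=|X\setminus F|+\sum_{b=1}^B\min\{|X\cap T_b|,\rho\}.$$
Independently for each $X$, draw a gate $V(X)\in\{0,1\}$ with
$$\Pr[V(X)=1]=\cos^2\Big(\frac\pi2\,\mathrm{clip}_{[0,1]}\Big(\frac{r(X)}w-1\Big)\Big).$$
A player outside $X$ earns $1/2$. A player in $X$ earns $1$ if $V(X)=1$ and it is one of $i_1,\dots,i_{d(X)}$, and earns $0$ otherwise.

For players outside $F$, action $1$ is dominated with margin $1/2$. Every subset of $F$ has rank at most $w$, so its gate is $1$. Action $0$ is then eliminated for $i_1,i_2,\dots$ in turn. Thus $F$ is the only rationalizable profile.

**The algorithm.** By averaging, take a deterministic algorithm that succeeds on this random game with probability at least $2/3$. We answer each query with the pair $(V(X),V(X)d(X))$, which determines the payoffs. We may assume that, whatever the answers, the algorithm makes at most $Q\le n^2$ distinct queries, one of which is its output. Given the sequence, each gate it sees is then a fresh coin.

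The gate is $0$ whenever $|X\setminus F|\ge2w$. Let $\tau_k$ be the time of the first query with $|X\setminus F|<2w$ and $d(X)\ge k$. Put $\sigma_b=\tau_{(b-1)h+1}$ for $b\le B$, and $\sigma_{B+1}=Q$.

Call $X$ *$b$-typical* if $|X\setminus F|>2w$, or if $|X\cap T_{b'}|<\rho$ for all $b'\ge b$.

**Lemma 4.** *With probability at least $1-1/n$, for every $b$, all queries up to and including time $\sigma_b$ are $b$-typical.*

*Proof.* Fix $b$, and consider the oracle built from the first $b-1$ blocks alone. On a $b$-typical query it has the same gate probability as the true oracle. Before time $\sigma_b$, the two depths also agree whenever the gate can be $1$. Couple the two runs. Then the first atypical query of the true run, if it comes by time $\sigma_b$, is also made in the truncated run.

Given the first $b-1$ blocks, the truncated run is independent of the other blocks. Fix one of its queries, and let $Y$ be the part of that query outside the first $b-1$ blocks. Note that $K/(n-K)\le1/22$.

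If $|Y|\le4w$, the query is atypical with probability at most
$$B\binom{4w}\rho\Big(\frac h{n-K}\Big)^\rho\le B\Big(\frac{4eK}{n-K}\Big)^\rho\le B2^{-\rho}.$$
If $|Y|>4w$, fix $4w$ of its elements. The query can be atypical only if at least $2w$ of them lie in $F$. This has probability at most $2^{4w}22^{-2w}\le2^{-\rho}$.

A union bound over queries and blocks gives $QB^22^{-\rho}\le1/n$. ∎

Now fix $k$, with $i_k\in T_b$. Call a query *$k$-small* if it has at most $2w$ players outside $F\setminus\{i_k\}$. A $k$-small query is

- a *$k$-trial* if it contains $i_1,\dots,i_{k-1}$;
- a *$k$-probe* if it contains at least $\rho$ players of $T_b\setminus\{i_k\}$.

These notions depend only on the query and on the players $i_l$ with $l\ne k$. Set
$$s=\Big\lfloor\frac n{25w}\Big\rfloor,\qquad s'=\Big\lfloor\frac{nw}{10^4}\Big\rfloor,\qquad N=\Big\lfloor\frac{w^2}{400}\Big\rfloor.$$
Stop the run before it issues trial number $s+1$ or probe number $s'+1$. Let $A_k$ be the event that the stopped run issues a trial containing $i_k$, or issues $N+1$ probes containing $i_k$.

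**Lemma 5.** $\Pr[A_k]\le1/4$.

*Proof.* Consider a reference oracle that computes ranks with $i_k$ removed from $F$ and $T_b$, and that caps depths at $k-1$. Its answers do not depend on $i_k$. Given its run and the rest of the sequence, $i_k$ is uniform over $n-K+1$ players. So each $k$-small query contains $i_k$ with probability at most $2w/(n-K)$. By Markov's inequality, the reference probability of $A_k$ is at most
$$\frac{2w}{n-K}\Big(s+\frac{s'}{N+1}\Big)\le\frac{23}{22}\cdot0.16<0.17.$$

To compare the two oracles, fix the whole sequence. Stop the run also as soon as $A_k$ occurs, without answering the last query. A query that is not $k$-small has gate $0$ under both oracles. A $k$-small query has the same depth under both unless it is a trial containing $i_k$, and no such trial is answered. It has the same rank under both unless it is a probe containing $i_k$, in which case the ranks differ by one.

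Hence at most $N$ answered queries have different answer laws. The affinity $\sum_o\sqrt{P(o)P'(o)}$ of Bernoulli laws with means $\cos^2\alpha$ and $\cos^2\beta$, for $\alpha,\beta\in[0,\pi/2]$, equals $\cos(\alpha-\beta)$. Each of these queries therefore has affinity at least $\cos(\pi/(2w))$.

By induction from the leaves of the decision tree, the two stopped transcripts have affinity at least $\cos^N(\pi/(2w))$. Their total variation distance is at most
$$\sqrt{1-\cos^{2N}\frac\pi{2w}}\le\frac{\pi\sqrt N}{2w}\le\frac\pi{40}<0.08.$$
Adding the two bounds proves the lemma. ∎

**Proof for Theorem 2.** Suppose $Q\le\min\{sK,s'B\}/8$. Consider a successful run on which the event of Lemma 4 holds. It queries $F$, so every $\tau_k$ is finite.

The $k$-trials before time $\tau_k$ have depth exactly $k-1$, so they are different queries for different $k$. At most $Q/s\le K/8$ indices $k$ have $s$ or more of them.

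If $i_k\in T_b$, no $k$-probe is $b$-typical. The $k$-probes up to time $\tau_k$ therefore lie in the interval $(\sigma_b,\sigma_{b+1}]$. These intervals are disjoint, so at most $hQ/s'\le K/8$ indices have more than $s'$ such probes.

For every other index, $A_k$ occurs. Lemma 5 now gives
$$\frac K4\ge\sum_k\Pr[A_k]\ge\Big(\frac23-\frac1n\Big)\frac{3K}4,$$
which is a contradiction. Both $sK$ and $s'B$ have order $n^{5/3}\rho^{-1/3}$, and the theorem follows. ∎

## D Proof for the Single-Query Lower Bound

**Proof for Theorem 3.** Choose distinct players $i_1,\dots,i_L$ uniformly, and choose actions $z_1,\dots,z_L$ independently and uniformly. The *depth* $d(x)$ is the largest $k$ such that $x_{i_l}=z_l$ for all $l\le k$. Let
$$u_{i_k}(x)=\tfrac12+\Delta\,\mathbf 1[d(x)\ge k],$$
give every other player payoff $1/2$, and use Bernoulli observations. Round $k$ of elimination removes exactly the actions of $i_k$ other than $z_k$. So the elimination length is $L$, and the rationalizable profiles are those of depth $L$.

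Take an algorithm that makes at most $Q$ queries, and put $s=1+\lfloor nm/(864\Delta^2)\rfloor$. Append $s$ queries at its output profile. Fix $k\le\lceil L/2\rceil$, and call a query a *trial* if its depth is at least $k-1$. Let $X_k$ be the number of the first $s$ trials that have depth at least $k$.

Consider the reference game in which $i_k,\dots,i_L$ always earn $1/2$. Given the pairs $(i_l,z_l)$ with $l<k$, its run is independent of the remaining pairs. The reference expectation of $X_k$ is therefore at most $s/m\le s/2$.

A query has different answer laws in the two games only if, for some $l\ge k$, it names player $i_l$ and has depth at least $l$. Such a query is a trial. In the reference game, each trial is of this kind with probability at most
$$\sum_{l\ge k}\frac{m^{-(l-k+1)}}{n-k+1}\le\frac4{nm}.$$
When it is, the relative entropy of its two answer laws is $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$.

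The variable $X_k$ is determined by the hidden pairs and the answers received before trial number $s$. By the chain rule and Pinsker's inequality, the two joint laws of these data are within total variation distance
$$\sqrt{6(s-1)\Delta^2/(nm)}\le1/12.$$
Thus $\mathbb EX_k\le7s/12$ in the true game.

Let $C_k$ be the number of original queries of depth exactly $k-1$. On success there are at least $s$ trials, and all appended queries have depth $L$. Hence $C_k\ge s\mathbf 1[\text{success}]-X_k$, and $\mathbb EC_k\ge s/12$. Summing over $k$ gives $Q\ge Ls/24$.

For exact queries, use $u_{i_k}(x)=\mathbf 1[d(x)\ge k]$, with payoff $0$ in place of $1/2$ everywhere else. Take $s=1+\lfloor nm/48\rfloor$. By coupling, the total variation distance is at most $4(s-1)/(nm)\le1/12$. The rest of the argument is unchanged. ∎

## E Proof for Weighted Regret Minimization

We prove Theorem 4, with the parameters of Section 4.2.

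**Lemma 6.** *Let $r\in\mathbb R$ and $0\le\theta\le\kappa$. Let $\xi$ be a random variable with $|\xi|\le2\kappa$ and $\mathbb E\xi^2\le\kappa\theta$. Then*
$$\mathbb E\exp\Big(\lambda\frac{r+\xi}{1+\theta}\Big)\le e^{\lambda r}(1+\lambda\mathbb E\xi)+\theta e^{\lambda\eta}.$$

*Proof.* We have
$$\frac{r+\xi}{1+\theta}=\frac1{1+\theta}(r+\xi-\theta\eta)+\frac\theta{1+\theta}\,\eta.$$
By convexity, the exponential is at most $e^{\lambda r}e^z+\theta e^{\lambda\eta}$, where $z=\lambda(\xi-\theta\eta)\le1$. Now use $e^z\le1+z+z^2$ together with
$$\mathbb Ez^2\le2\lambda^2(\kappa\theta+\theta^2\eta^2)\le4\lambda^2\kappa\theta=\lambda\theta\eta.\qquad∎$$

Throughout Algorithm 2, $M_i(a)=1+\nu(x_i=a)$. Define the true regrets
$$G_i^*(a,b)=\sum_{x:\,x_i=a}\nu(x)\big(u_i(b,x_{-i})-u_i(x)\big).$$

**Lemma 7.** *With probability at least $1-\delta$, the last round ends with $G_i^*(a,b)\le4\eta M_i(a)$ for all $i,a,b$.*

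*Proof.* Let $N_i(a,b)=(G_i^*(a,b)-G_i(a,b))/M_i(a)$. Condition on the history before a round, and put
$$\theta_i(a)=\frac{\alpha q_i(a)}{M_i(a)}=\kappa p_i\rho_i(a).$$
These numbers sum to $\kappa$. Suppressing indices, the updates are
$$R\leftarrow\frac{R+\xi}{1+\theta},\qquad N\leftarrow\frac{N+\mathbb E\xi-\xi}{1+\theta},\qquad\xi=\mathbf 1[I=i]\,\kappa\rho_i(a)(v_b-v_a).$$
Both $\xi$ and $\mathbb E\xi-\xi$ satisfy the hypotheses of Lemma 6. Moreover,
$$\mathbb E\xi=\kappa p_i\rho_i(a)\big(u_i(b,q_{-i})-u_i(a,q_{-i})\big).$$

Apply Lemma 6 to every term of
$$\Psi=\sum_{i,a,b}\big(e^{\lambda R_i(a,b)}+e^{\lambda N_i(a,b)}\big).$$
The linear terms for $N$ are zero. The linear terms for $R$ cancel for each player, because stationarity gives
$$\sum_{a,b}\rho_i(a)e^{\lambda R_i(a,b)}(f_b-f_a)=0\quad\text{for every }f\in\mathbb R^m.$$
So $\mathbb E\Psi$ grows by at most $2m\kappa e^{\lambda\eta}$ per round. At the end,
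$$\mathbb E\Psi\le\big(2nm^2+2m(H+1)\big)e^{\lambda\eta}=\delta e^{2\lambda\eta}.$$
By Markov's inequality, with probability at least $1-\delta$ every $R$ and every $N$ is at most $2\eta$. Since $G^*=(R+N)M$, the lemma follows. ∎

**Proof for Theorem 4.** We first show that the pruning index exists. Each round raises $\sum_{i,a}\ln M_i(a)$ by $\sum_{i,a}\ln(1+\theta_i(a))\ge\kappa/2$. At the end, therefore,
$$1+\mu_D\ge e^{H/(2D)}=(1+1/\eta)^D.$$
Let $s_j=1+\mu_1+\dots+\mu_j$. If $\eta\mu_{j+1}<s_j$ held for every $j<D$, we would have $s_D<(1+1/\eta)^D$. This contradicts $s_D\ge1+\mu_D$.

Take an action outside the $j$ lightest, and let $\mu$ be its mass before pruning. Then $1\le s_j\le\eta\mu$, and the total deleted mass is at most $\eta\mu$. So the action keeps mass at least $(1-\eta)\mu>0$. In particular, the pruned measure is nonzero.

Deletion changes each regret by at most the deleted mass. On the event of Lemma 7, every conditional regret of the output is therefore at most
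$$\frac{4\eta(1+\mu)+\eta\mu}{(1-\eta)\mu}\le\frac{5\eta+4\eta^2}{1-\eta}\le7\eta=\varepsilon.$$
The deleted actions have probability zero, so the output is an $\varepsilon$-WSCE. Restriction to a product set preserves product measures, so it is a mixture of at most $\lceil H/\kappa\rceil$ product distributions. The number of single queries is $m\lceil H/\kappa\rceil$, which is the stated bound. ∎
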